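# Distributed Learning with Frozen Noise Directions: A Logarithmic Threshold for the Escape from Saddle-Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known polynomial guarantees for the diffusion strategy ask the gradient noise to excite a descent direction at every strict saddle-point. If each noisy agent acts along one fixed direction, chosen without knowledge of the cost, this condition requires $M$ noisy agents in dimension $M$. We show that the number actually needed is $(1+o(1))\log_2M$. When $2^r>M$, a set of $r$ agents with frozen random directions leads any strongly-connected network to an approximately second-order stationary point in polynomial time, even if the initialization depends on the directions. When $(r+1)2^r\le M$, there is a network that stays among saddle-points, under every noise schedule, until the accumulated noise reaches constant size. For a single agent, the Kakeya maximal inequality implies that one direction suffices.

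## I. Introduction

Let $N$ agents with local costs $J_k:\mathbb R^M\to\mathbb R$ cooperate to minimize $J=\sum_kp_kJ_k$, where $p$ is the Perron vector of their combination matrix $A=[a_{\ell k}]$. With step-size $\mu$ and gradient noise $s_{k,i}$, the diffusion strategy reads

$$
\phi_{k,i}=w_{k,i-1}-\mu\big(\nabla J_k(w_{k,i-1})+s_{k,i}\big),\qquad w_{k,i}=\sum_{\ell}a_{\ell k}\phi_{\ell,i}. \tag{1}
$$

Vlaski and Sayed [1] showed that the centroid $w_{c,i}=\sum_kp_kw_{k,i}$ descends through strict saddle-points in $O(1/\mu)$ iterations. They assume that the noise covariance is positive definite on the negative eigenspace of each saddle-point [1, Assumption 7]. In their simulation, they enforce this by adding scalar noise along one fixed vector, the known descent direction of the only saddle-point.

We ask whether this device works when the descent directions are unknown. Let agents $1,\dots,r$ each draw one vector $u_j$ and keep it forever:

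$$
s_{j,i}=v_{j,i}\,u_j\quad (j\le r),\qquad s_{k,i}=0\quad(k>r), \tag{2}
$$

where the $v_{j,i}$ are scalars. *How large must $r$ be for the network to escape from every strict saddle-point?*

One random vector almost surely excites any saddle-point fixed in advance. However, once noise has been injected, the iterates depend on $U=(u_1,\dots,u_r)$, and so do the saddle-points they meet. Moreover, there is a single cost which, for every $U$ with $r<M$, has a saddle-point whose descent direction receives no noise at all (Section V).

### A. Related Works

Polynomial guarantees for perturbed gradient methods rest on excitation. The noise is isotropic in [3]–[5], dispersive in [6], and correlated with the direction of most negative curvature in [7]. The decentralized analyses [1], [8], [9] use conditions of the same kinds. Under (2), none of these conditions holds for all costs unless $r\ge M$.

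A second group of works replaces excitation by random initialization. This was done for gradient descent in [10], and recently for stochastic recursions with degenerate noise in [11]. These guarantees are asymptotic, and escape from a random start can take exponential time [12].

Our analysis borrows several ideas.

- Jin et al. [4] compare two trajectories to show that the points which fail to escape form a thin set. We combine this with the classical cone argument for invariant manifolds. Periodic noise injection appears in [5].
- Bourgain [13] bounded the size of sets containing an $r$-plane in every direction by a recursion that gains a factor of two per step. Oberlin [14] recast it through the X-ray estimates that originate with Drury [15]. Appendix C adapts this recursion to the nonlinear network dynamics, with explicit constants.
- Bourgain [16] found curves in all directions that fit inside one surface; see also [17]. Our lower bound builds an $r$-parameter version and realizes it within (1).

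This work makes three contributions. First, it lowers the number of fixed directions that guarantee polynomial escape from $M$ to $\lfloor\log_2M\rfloor+1$. Second, it shows that this number is optimal up to $\log_2\log_2M+O(1)$. Third, it shows that, given the Kakeya maximal inequality, the logarithm is a price of decentralization. To our knowledge, the question has not been studied before. The gain concerns the rank of the noise: our iteration bounds are much larger than those known for full-rank noise.

| | Noise | Fixed directions | Initialization | Escape |
|---|---|---|---|---|
| **Centralized** | | | | |
| [3]–[7] | exciting | $M$ | arbitrary | polynomial |
| [10], [11] | none or degenerate | none | random | asymptotic |
| **Decentralized** | | | | |
| [1], [8], [9] | exciting | $M$ | arbitrary | polynomial |
| **This work** | **frozen** | $\lfloor\log_2M\rfloor+1$ | **arbitrary in a ball** | **polynomial** |

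*Table I. Number of cost-independent directions that the noise must span.*

## II. Model and Network Dynamics

### A. Modeling Conditions

The first two conditions are those of [1], [2].

**Assumption 1 (Strongly-connected graph).** The matrix $A$ is nonnegative with unit column sums. Its graph is strongly connected and has a self-loop.

Thus $Ap=p$ for a unique positive probability vector $p$, and the mixing constant
$$\kappa=\sum_{t\ge0}\max_k\sum_\ell|(A^t)_{\ell k}-p_\ell|$$
is finite.

**Assumption 2 (Smooth costs).** Each $\nabla J_k$ is $\delta$-Lipschitz, each $\nabla^2J_k$ is $\rho$-Lipschitz, and $\|\nabla J_k-\nabla J_\ell\|\le G$ everywhere.

**Assumption 3 (Frozen directions).** The noise has the form (2), with $u_1,\dots,u_r$ independent and uniform in the unit ball.

We collect all problem constants in one number and do not optimize its exponents.

**Assumption 4 (Scale).** The initialization radius $R\ge1$, the noise level $0<\sigma\le1$ and an integer $P\ge100$ satisfy

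$$
P\ge\max\Big\{M,\delta,\rho,G,\kappa,\max_{j\le r}\frac1{p_j},\log\frac R{\mu\sigma}\Big\},\qquad \mu\le P^{-30}.
$$

In particular, $r\le P$, $P^{30}R\le e^P$ and $\mu\sigma\ge e^{-P}$. We set

$$
\theta=4\mu P^3,\qquad \eta=e^{-P^4},\qquad\gamma=P^{-19},\qquad m=P^6,\qquad n=\lceil P^6/\mu\rceil .
$$

**Definition 1 (Schedule).** An iteration is *silent* if all its scalars $v_{j,i}$ vanish. A *turn* of agent $j$ is one iteration in which only this agent adds noise, with $v_{j,i}$ drawn afresh and uniformly from $[-\sigma,\sigma]$, followed by $m$ silent iterations. A *round* consists of the turns of agents $1,\dots,r$. The schedule starts with $m$ silent iterations and then alternates rounds with *pauses* of $n$ silent iterations.

### B. Settled States

For a network state $W=(w_1,\dots,w_N)$, define the centroid and a disagreement seminorm by

$$
c(W)=\sum_kp_kw_k,\qquad |W|_\perp=\sum_{t\ge0}\max_k\Big\|\sum_\ell\big((A^t)_{\ell k}-p_\ell\big)w_\ell\Big\|.
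$$

**Definition 2 (Settled state).** A state is *settled* if it results from $m$ silent iterations applied to a state with $|W|_\perp\le\theta$.

The analysis in [1] treats disagreement as a small error. Here that error can be far larger than the displacement that triggers the escape. We use instead that the centroid determines a settled state up to an exponentially small error. Let $S_j(W,z)$ be the centroid after a turn of agent $j$ that starts from $W$ and has $-\mu p_js_{j,i}=z$.

**Lemma 1 (Network dynamics).** Under Assumptions 1–4:

(a) The bound $|W|_\perp\le\theta$ is preserved by every iteration of the schedule.

(b) For two silent trajectories, let $x_i=c(W_i-W_i')$ and $y_i=|W_i-W_i'|_\perp$. For $\vartheta\in\{\theta,2\theta\}$,
$$y_{i+1}-\vartheta\|x_{i+1}\|\le\Big(1-\frac1{2P}\Big)\big(y_i-\vartheta\|x_i\|\big).$$

(c) If $W,W'$ are settled and $x=c(W-W')$, then $|W-W'|_\perp\le\theta(\|x\|+\eta)$, and

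$$
\|S_j(W,z)-S_j(W',z')-(x+z-z')\|\le\frac\gamma{10}\big(\|x\|+\|z-z'\|+\eta\big). \tag{3}
$$

*Proof:* Appendix A.

## III. Escape from Saddle-Points

**Definition 3 (Stuck state).** A settled state $W$ is *stuck* if $\|c(W)\|\le P^{14}R$, if $\lambda_{\min}(\nabla^2J(c(W)))\le-1/P$, and if a pause started from $W$ keeps the centroid within $P^{-4}$ of $c(W)$.

This definition does not involve $U$. Partition $\mathbb R^M$ into a grid of cubes of diameter $\eta$, called *cells*. At this resolution, stuck states occupy about as much room as a hypersurface.

**Lemma 2 (Stuck states are thin).** Under Assumptions 1–4, the centroids of stuck states meet at most $e^{P^2}\eta^{1-M}$ cells.

*Proof:* Appendix B.

Now trace a round backwards. If a turn has a noticeable chance of ending in a thin set, then two independent copies of it have a noticeable chance of both ending there. The two endpoints nearly determine the starting point and the direction. Each agent therefore doubles the codimension of the set of unfavorable starting points, and once $2^r>M$ that set is empty.

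**Theorem 1 (Escape without excitation).** Let Assumptions 1–4 hold with $2^r>M$. With probability at least $1-1/P$ over $U$, the following holds for all settled states $W$ simultaneously: a round started from $W$ ends in a stuck state with probability at most $2r\gamma$.

*Proof:* Appendix C.

## IV. Main Result

Theorem 1 is uniform in the state, so it applies to every round regardless of how the past depends on $U$.

**Theorem 2 (Logarithmically many directions suffice).** Let Assumptions 1–4 hold with $2^r>M$. With probability at least $1-1/P$ over $U$, the following holds for every $w_0$ with $\|w_0\|\le R$ and $J(w_0)-\inf J\le P$. If all agents start at $w_0$ and follow the schedule, then with probability at least $1-1/P$ there is an $i\le P^{23}/\mu$ such that

$$
\|\nabla J(w_{c,i})\|\le 1/P,\qquad \lambda_{\min}\big(\nabla^2J(w_{c,i})\big)>-1/P .
$$

*Proof:* Appendix D.

With $\mu=P^{-30}$, the iteration count is polynomial in the dimension, the problem constants, $\log(R/\sigma)$, and the inverse accuracy and failure probability. For a fixed problem and $\mu\to0$, it is $1/\mu$ up to logarithmic factors, which is the escape time scale of [1].

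The next result shows that the number of directions can hardly be reduced. It covers all schedules, including noise at every iteration.

**Theorem 3 (Logarithmically many directions are needed).** Let $(r+1)2^r\le M$ and $0<\pi<1$. There are a network of $O(rM)$ agents satisfying Assumption 1 and a set $\mathcal U$ with $\Pr\{U\in\mathcal U\}\ge1-\pi$ for which the following holds.

For every sufficiently small $\mu$, there are smooth local costs, with $\delta,\rho,G$ and $\sup|J|$ bounded by an absolute constant, such that each $U\in\mathcal U$ has a stationary point $w^\star$ of $J$ with $\|w^\star\|\le\mu^{-13rM}$ and this property. If all agents start at $w^\star$, and the scalars are any real numbers with

$$
\mu\Big|\sum_{\ell=1}^iv_{j,\ell}\Big|\le\frac1{10}\qquad\text{for all } j\le r,\ i\le I, \tag{4}
$$

then $\lambda_{\min}(\nabla^2J(w_{c,i}))\le-1/2$ for all $i\le I$.

*Proof:* Appendix E.

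Suppose the scalars are martingale differences of variance at most $\sigma^2$. By Doob's inequality, (4) holds with probability at least $1-\pi$ for
$$I=\Big\lfloor\frac{\pi}{100\,r\mu^2\sigma^2}\Big\rfloor.$$
The network thus leaves no faster than a random walk would. For these problems, with $\sigma$ fixed and $\mu\to0$, Assumption 4 holds with $P=O(\log(1/\mu))$, so the conclusion of Theorem 2 fails. The least $r=r^\star$ for which it holds over all networks therefore satisfies

$$
\log_2M-\log_2\log_2(4M)\;<\;r^\star\;\le\;\log_2M+1 .
$$

Theorem 3 uses differences between the local costs to bend the noise directions. A single agent cannot do this. For $g\ge0$, let $g^*_\eta(\omega)$ be the supremum of the averages of $g$ over cylinders of length one, radius $\eta$ and direction $\omega$. The Kakeya maximal conjecture implies

$$
\|g^*_\eta\|_{L^M(S^{M-1})}\le C_M\,\eta^{-1/(2M)}\|g\|_{L^M(\mathbb R^M)}\qquad(0<\eta<1), \tag{5}
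$$

with normalized measure on the sphere. That conjecture follows from the local smoothing conjecture (see [18]), for which a proof in all dimensions has recently been released [19]. We keep (5) as an explicit hypothesis. Theorems 1–3 do not use it.

**Theorem 4 (Single agent).** Suppose (5) holds. For $N=r=1$, Assumptions 1–4 and $P\ge\log C_M$ imply the conclusions of Theorems 1 and 2.

*Proof:* Appendix F.

We leave three questions open: whether the $\log\log M$ gap can be closed, whether Theorem 2 extends to sampled gradients or to schedules without pauses, and whether Theorem 3 holds for undirected graphs.

## V. Illustrative Examples

Let $N=1$, and let $J$ be smooth, compactly supported and equal to $-(\|w\|-1)^2$ near the unit sphere. Every unit vector $w$ is a strict saddle-point in the sense of [1], with Hessian $-2ww^{\mathsf T}$. Any fewer than $M$ directions are orthogonal to some such $w$, so all excitation conditions fail there. Nevertheless, a tangential displacement $z$ raises $\|w\|-1$ to about $\|z\|^2/2$, and each silent iteration multiplies this offset by $1+2\mu$. The iterate escapes because straight segments do not stay on the sphere.

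Bent segments can stay on a surface. In Bourgain's example [16], the curve
$$t\mapsto(t,\;c+tb,\;tc+t^2b)$$
starts in direction $(1,b,c)$ and lies on $\{w_3=w_1w_2\}$, for every $b$ and $c$. Appendix E makes a network bend $r$ directions at once in this way, and places saddle-points all over the resulting hypersurface.

## Appendix A: Proof of Lemma 1

The coefficients in each term of $|W|_\perp$ sum to zero. Hence, for every $w$,

$$
\max_k\|w_k-c(W)\|\le|W|_\perp\le P\max_k\|w_k-w\|. \tag{6}
$$

The combination step preserves $c(W)$ and removes the term $t=0$ from $|W|_\perp$. By (6), it contracts the seminorm by the factor $1-1/P$.

(a) Each noisy local gradient is within $P\theta+P+1\le2P$ of $\nabla J(c(W))$. By (6), the new disagreement is at most $(1-1/P)\theta+2\mu P^2\le\theta$.

(b) Corresponding local gradients differ by at most $P(\|x_i\|+y_i)$. Thus

$$
\|x_{i+1}-x_i\|\le\mu P(\|x_i\|+y_i),\qquad y_{i+1}\le(1-1/P)y_i+\mu P^2(\|x_i\|+y_i).
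$$

It follows that

$$
y_{i+1}-\vartheta\|x_{i+1}\|\le(1-1/P)y_i-\vartheta\|x_i\|+2\mu P^2(\|x_i\|+y_i).
$$

The claim holds because $2\mu P^2=\theta/(2P)\le\min\{1,\vartheta\}/(2P)$.

(c) Before the $m$ silent iterations, $y-\theta\|x\|\le2\theta$. Afterwards, by (b), this quantity is at most $2\theta e^{-P^5/2}\le\theta\eta$.

For (3), put $D=\|x\|+\|z-z'\|+\eta$. Corresponding iterates initially differ by at most $2(\|x\|+\eta)$, and the noise adds at most $P\|z-z'\|$. Throughout the turn they therefore differ by at most $(1+\mu P)^{m+1}PD\le2PD$. The gradient terms change the centroid difference by at most $2(m+1)\mu P^2D\le\gamma D/10$ in total. ∎

## Appendix B: Proof of Lemma 2

We use the following count repeatedly. In dimension $d\le M$, a set of diameter at most $a$ meets at most $(Pa/b)^d$ cubes of a grid whose cubes have diameter $b\le a$.

Cover the ball of radius $P^{14}R$ by at most $(2P^{19}R)^M$ cubes of diameter $P^{-4}$. Fix one that contains the centroid $\bar c$ of a stuck state, and let $H=\nabla^2J(\bar c)$.

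At most $M-1<P$ eigenvalues of $H$ lie in $(-1/P,-1/(2P))$. This interval therefore contains an eigenvalue-free subinterval $(-a-g,-a)$ with $g=1/(2P^2)$ and $a\ge1/(2P)$. Let $\Pi$ be the spectral projection onto the eigenvalues that are at least $-a$. Its rank is at most $M-1$.

We claim that any two stuck states with centroids in this cube have a centroid difference $x_0$ satisfying

$$
\|x_0\|\le\max\{\eta,\,2\|\Pi x_0\|\}. \tag{7}
$$

Suppose not, and run a pause from both states. Lemma 1(c) gives $y_0\le2\theta\|x_0\|$, and Lemma 1(b) then gives $y_i\le2\theta\|x_i\|$ throughout. All iterates stay within $3P^{-4}$ of $\bar c$. The mean-value theorem yields

$$
x_{i+1}=(I-\mu H)x_i+\mu e_i,\qquad\|e_i\|\le(3P^{-3}+2P\theta)\|x_i\|\le4P^{-3}\|x_i\|.
$$

Put $\alpha_i=\|(I-\Pi)x_i\|$ and $\beta_i=\|\Pi x_i\|$. The failure of (7) gives $\alpha_0\ge\beta_0$ and $\alpha_0\ge\eta/2$. Whenever $\alpha_i\ge\beta_i$, we have $\|e_i\|\le8P^{-3}\alpha_i\le g\alpha_i/2$, and hence

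$$
\alpha_{i+1}\ge(1+\mu a+\mu g/2)\,\alpha_i\ge\beta_{i+1}.
$$

By induction, $\alpha_n\ge e^{P^5/4}\eta/2>1$. This contradicts $\|x_n\|\le4P^{-4}$ and proves (7).

The projections under $\Pi$ of the stuck centroids in the cube meet at most $\eta^{1-M}$ grid cubes of diameter $\eta$ in the range of $\Pi$. By (7), the centroids above each of these form a set of diameter at most $2\eta$, which meets at most $(2P)^M$ cells. The total is at most $(4P^{20}R)^M\eta^{1-M}\le e^{P^2}\eta^{1-M}$. ∎

## Appendix C: Proof of Theorem 1

For each cell $q$ that contains the centroid of a settled state, fix one such state $W_q$. Other cells play no role. In the turn of agent $j$ we have $z=\xi u_j$, where $\xi$ is uniform on $[-s,s]$ and $s=\mu p_j\sigma\ge e^{-P}/P$.

Let $\mathcal Q_r$ be the set of cells counted in Lemma 2. For $j=r,\dots,1$, define

$$
\mathcal Q_{j-1}=\Big\{q:\ \Pr_\xi\big\{\operatorname{dist}\big(S_j(W_q,\xi u_j),\textstyle\bigcup\mathcal Q_j\big)\le2\eta\big\}\ge2\gamma\Big\}.
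$$

The set $\mathcal Q_j$ depends only on $u_{j+1},\dots,u_r$.

If $W$ is settled and $c(W)\in q$, then (3) gives $\|S_j(W,z)-S_j(W_q,z)\|\le2\eta$. A turn of agent $j$ that starts outside $\bigcup\mathcal Q_{j-1}$ therefore ends in $\bigcup\mathcal Q_j$ with probability at most $2\gamma$. Every turn ends in a settled state, by Lemma 1(a). It thus suffices to show that $\mathcal Q_0$ is empty with probability at least $1-1/P$.

**Two endpoints determine the start and the direction.** Fix $q_1,q_2\in\mathcal Q_j$ and $\xi_1,\xi_2\in[-s,s]$ with $|\xi_1-\xi_2|\ge\gamma s$. Call a pair $(q,u)$ *compatible* if $S_j(W_q,\xi_\ell u)$ is within $2\eta$ of $q_\ell$ for $\ell=1,2$. For two compatible pairs $(q,u)$ and $(q',u')$, put

$$
x=c(W_q-W_{q'}),\qquad\Lambda=\|x\|+s\|u-u'\|,\qquad b=5\eta+\frac\gamma{10}(\Lambda+\eta).
$$

By (3), $\|x+\xi_\ell(u-u')\|\le b$ for $\ell=1,2$. Subtracting gives $s\|u-u'\|\le2b/\gamma$, and then $\|x\|\le3b/\gamma$. Hence
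$$\Lambda\le25\eta/\gamma+(\Lambda+\eta)/2,\qquad\text{so}\qquad\Lambda\le51\eta/\gamma.$$
The compatible pairs thus involve at most $(51P/\gamma)^M$ cells, and their directions lie in a set of probability at most $(51\eta/(\gamma s))^M$.

**Each turn squares the count.** Draw $\xi_1,\xi_2$ independently. If $q\in\mathcal Q_{j-1}$, then with probability at least $2\gamma(2\gamma-\gamma)=2\gamma^2$ they are $\gamma s$-separated and both lead to within $2\eta$ of $\bigcup\mathcal Q_j$. Summing over $q,q_1,q_2$ and using Tonelli's theorem gives

$$
\mathbb E_{u_j}|\mathcal Q_{j-1}|\le\frac1{2\gamma^2}\Big(\frac{51^2P\eta}{\gamma^2s}\Big)^M|\mathcal Q_j|^2\le P^{38}e^{3P^2}\eta^M|\mathcal Q_j|^2 .
$$

Here we used $51^2P/(\gamma^2s)\le P^{42}e^P\le e^{3P}$. Apply Markov's inequality with factor $P^2$ for each $j$. Outside an event of probability $r/P^2\le1/P$, the numbers $Z_j=e^{4P^2}\eta^M|\mathcal Q_j|$ satisfy $Z_{j-1}\le Z_j^2$ for all $j$.

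Lemma 2 gives $Z_r\le e^{5P^2}\eta<1$. Since $2^r\ge M+1$ and $5P^2(P+1)<P^4$,

$$
Z_0\le\big(e^{5P^2}\eta\big)^{M+1}<\eta^M .
$$

Therefore $|\mathcal Q_0|<1$. ∎

## Appendix D: Proof of Theorem 2

Fix $U$ as in Theorem 1 and run $P^{16}$ rounds with their pauses. This takes $I\le P^{23}/\mu$ iterations, of which at most $P^{17}$ are noisy. By Lemma 1(a),

$$
w_{c,i+1}=w_{c,i}-\mu\big(\nabla J(w_{c,i})+b_i\big),
$$

where $\|b_i\|\le P\theta$ in silent iterations and $\|b_i\|\le2$ otherwise. Since $\mu\delta\le1$,

$$
J(w_{c,i+1})\le J(w_{c,i})-\frac\mu2\|\nabla J(w_{c,i})\|^2+\frac\mu2\|b_i\|^2 .
$$

Summing gives, for every realization,

$$
\mu\sum_{i<I}\|\nabla J(w_{c,i})\|^2\le2P+P^{25}\theta^2+4\mu P^{17}\le3P. \tag{8}
$$

By Cauchy–Schwarz, the centroid travels at most $\sqrt{3P^{24}}+P^{24}\theta+2\mu P^{17}\le P^{13}$. Its norm therefore never exceeds $P^{14}R$.

Some pause contributes at most $3P^{-15}$ to (8). During this pause the centroid travels at most
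$$\sqrt{2P^6\cdot3P^{-15}}+2P^7\theta\le P^{-4},$$
and it visits a point with $\|\nabla J\|^2\le3P^{-21}$. At the start of the pause, the gradient norm is thus at most $P^{-3}+2P^{-10}\le1/P$.

Every round starts in a settled state. By Theorem 1, with probability at least $1-2r\gamma P^{16}\ge1-1/P$, no pause starts in a stuck state. The selected pause meets all other requirements of Definition 3, so $\lambda_{\min}(\nabla^2J)>-1/P$ at its start. ∎

## Appendix E: Proof of Theorem 3

Let $\mathcal U$ be a compact set of linearly independent tuples in the unit ball, of probability at least $1-\pi$. Put $\varepsilon=\mu^6$. Implied constants in this appendix may depend on $M$ and $\mathcal U$.

We first build a trap in the unit ball around an arbitrary center $w^\circ$. It serves all $U\in\mathcal U$ within $\varepsilon^2$ of a reference tuple $U^\circ\in\mathcal U$.

### 1) The hypersurface

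Let $\mathcal P$ be the space of maps $Y:\mathbb R^r\to\mathbb R^{r+1}$ that are affine in each variable $s_1,\dots,s_r$ separately. Its dimension is $(r+1)2^r\le M$. Define linear operators on $\mathcal P$ by

$$
K_j(t)Y=(t-s_j)\cdot Y|_{s_j=-t}=K_j(0)Y+tY-t^2\partial_jY. \tag{9}
$$

For any $Y_1,\dots,Y_r$, the map $\sum_jK_j(t_j)Y_j$ vanishes at $s=(t_1,\dots,t_r)$.

Let $E_j\in\mathcal P$ be the constant map equal to the $j$-th unit vector, and let $Y^\circ=\sum_{j\le r}K_j(0)E_j=-\sum_{j\le r}s_jE_j$. By the implicit function theorem, for $Y$ near $Y^\circ$ the first $r$ components of $Y$ have a unique common zero $t(Y)$ near the origin, and it is smooth in $Y$. Let $f(Y)$ be the last component of $Y$ at this zero. Then $f(Y^\circ+aE_{r+1})=a$, so $df(Y^\circ)\ne0$.

Choose a linear surjection $L:\mathbb R^M\to\mathcal P$ with $Lu_j^\circ=E_j$, and a right inverse $L^+$. By compactness of $\mathcal U$, both can be taken of norm $O(1)$. Let $\alpha_j(w)$ be the $j$-th component of $(Lw)(0)$, and set

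$$
B_j=L^+\partial_jL,\qquad Y_w=Y^\circ+\varepsilon L(w-w^\circ),\qquad T(w)=t(Y_w)/\varepsilon .
$$

Let $F(w)$ be the positive multiple of $f(Y_w)$ with $\|\nabla F(w^\circ)\|=1$. On the unit ball around $w^\circ$, the map $T$ and its derivatives of any fixed order are $O(1)$. On the same ball, $F$ is within $O(\varepsilon)$ of $\nabla F(w^\circ)^{\mathsf T}(w-w^\circ)$ in $C^3$. None of these objects depends on $U$.

For $U$ within $\varepsilon^2$ of $U^\circ$, put $\hat u_j=u_j/\alpha_j(u_j)=u_j^\circ+O(\varepsilon^2)$ and

$$
w^\star=w^\circ+\varepsilon^{-1}L^+\Big(\sum_jK_j(0)L\hat u_j-Y^\circ\Big)=w^\circ+O(\varepsilon),
$$

$$
\Gamma(\zeta)=w^\star+\sum_j\big(\zeta_j\hat u_j-\varepsilon\zeta_j^2B_j\hat u_j\big).
$$

By (9), $Y_{\Gamma(\zeta)}=\sum_jK_j(\varepsilon\zeta_j)L\hat u_j$, which vanishes at $s=\varepsilon\zeta$. Hence, for $\|\zeta\|_1\le1/2$,

$$
T(\Gamma(\zeta))=\zeta,\qquad F(\Gamma(\zeta))=0. \tag{10}
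$$

Moreover, if $z_j$ is a multiple of $u_j$ and $d_j=\alpha_j(z_j)$, then $z_j=d_j\hat u_j$ and

$$
\Gamma(\zeta+d)-\Gamma(\zeta)=\sum_j\big(z_j-\varepsilon(2\zeta_j+d_j)B_jz_j\big). \tag{11}
$$

We now build a network in which one agent performs the update (11) exactly.

### 2) Multipliers

Call $\phi_{k,i}$ the *output* of agent $k$ at time $i$. Fix a coordinate $b$, with unit vector $e_b$, and smooth scalar functions $\varphi,\psi$. Choose $\Phi,\Psi$ whose $b$-th partial derivatives are $\varphi,\psi$. A *multiplier* with inputs $x,x'$ has eight agents, indexed by signs $\iota,\iota'\in\{\pm1\}$.

- Two agents with costs $-\iota\mu\Phi$ receive $x$ and output $x+\iota\mu^2\nabla\Phi(x)$.
- Two agents with costs $-\iota'\mu\Psi$ do the same with $x'$.
- For each pair $(\iota,\iota')$, a second-layer agent averages the two corresponding outputs. Its cost is $-\iota\iota'\mu\,(w-w^\circ)_b^3/3$.

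Expanding the square and averaging over the signs shows that the four second-layer outputs have mean

$$
\tfrac12(x+x')+\tfrac\varepsilon2\,\varphi(x)\psi(x')\,e_b. \tag{12}
$$

### 3) The network

The network has a *hub*, with output $h_i$. Apart from the hub and the multipliers, all agents have zero cost.

The noisy agents $1,\dots,r$ and a noiseless agent $0$ listen only to the hub. Their outputs are $x_{j,i}=h_{i-1}-\mu v_{j,i}u_j$ and $x_{0,i}=h_{i-1}$, with mean $\bar x_i$. Each of them is followed by a chain of six agents that copy their predecessor, and the hub by a chain of three. These chains supply delayed signals.

There are $20rM$ multipliers, with inputs among the $x_{j,i-\ell}$ for $0\le\ell\le4$. Their second layers respond at time $i+2$. A *collector* with a self-loop combines these responses and the delayed signals into the output

$$
g_{i+3}=\frac12g_{i+2}+\frac12\Big(\frac{16}{31}\sum_{\ell=0}^42^{-\ell}\bar x_{i-\ell}+\nu_i\Big).
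$$

To obtain this form, give each mean (12) the same weight $\omega$ inside the bracket, and assign the remaining weight of each $x_{j,i-\ell}$ to its delayed copy. All weights are positive if $\omega$ is small in terms of $M$. Then $\nu_i$ is $\omega$ times the sum of the product terms in (12).

With $\beta=31/1280$, the iterate of the hub at time $i+3$ is the convex combination

$$
\hat h_{i+4}=\beta g_{i+3}+\frac1{160}\sum_{\ell=0}^3(4-\ell)2^{-\ell}\bar x_{i-\ell}+\sum_{\ell=1}^42^{-\ell}h_{i+4-\ell},
$$

and $h_{i+4}=\hat h_{i+4}-\mu\nabla J_{\rm hub}(\hat h_{i+4})$. This graph satisfies Assumption 1.

Apply the identity
$$\sum_{\ell=0}^4y^\ell+(1-y)\sum_{\ell=0}^3(4-\ell)y^\ell=5$$
with $y$ equal to half the delay operator. It gives

$$
\hat h_{i+4}=\tfrac12\big(\hat h_{i+3}+h_{i+3}\big)+\sum_{j=1}^rz_{j,i}+\tfrac\beta2\nu_i,\qquad z_{j,i}=\frac{x_{j,i}-x_{0,i}}{32(r+1)}. \tag{13}
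$$

With zero costs and no noise, (13) shows that a unit impulse in the output of the hub shifts the eventual consensus by $1/2$. Hence $p_{\rm hub}=1/2$.

Flipping $\iota$ or $\iota'$ within a multiplier is a symmetry of $A$, so the agents it exchanges have equal Perron weights. The multiplier costs therefore cancel in $J$, and $J=J_{\rm hub}/2$.

### 4) The costs

Choose the multipliers so that

$$
\tfrac\beta2\nu_i=-\varepsilon\sum_{j=1}^r\Big(2T_j(x_{0,i})+2\sum_{\ell=1}^4\alpha_j(z_{j,i-\ell})+\alpha_j(z_{j,i})\Big)B_jz_{j,i}. \tag{14}
$$

For each $j$, the bracket is a sum of ten functions of one signal each, and each coordinate of $B_jz_{j,i}$ is a sum of two. Thus $20rM$ multipliers suffice, and their wiring does not depend on $U^\circ$ or $\mu$. After centering the linear functions at $w^\circ$, all multiplier costs are $O(\mu)$ in $C^3$ on the unit ball around $w^\circ$.

Give the hub the cost $-F^2$. Multiply every cost by a fixed smooth radial cutoff that equals one within distance $1/2$ of $w^\circ$ and vanishes beyond distance one. For small $\mu$, the quantities $\delta,\rho,G,\sup|J|$ are bounded by an absolute constant. Within distance $1/2$ of $w^\circ$,

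$$
\nabla^2J=-\nabla F\,\nabla F^{\mathsf T}-F\,\nabla^2F,\qquad\text{so}\qquad\lambda_{\min}(\nabla^2J)\le-\tfrac12 . \tag{15}
$$

By (10), $\nabla J(w^\star)=0$.

### 5) Trapping

Start all agents at $w^\star$. For $i\le0$, set all outputs and $\hat h_i$ equal to $w^\star$, and set $v_{j,i}=0$. Both sides of (14) vanish for $i<0$, so (13) and (14) also cover the first iterations.

Put $\zeta_{j,i}=\sum_{\ell\le i}\alpha_j(z_{j,\ell})$. By (4), $\|\zeta_i\|_1\le1/300$ and $\mu|v_{j,i}|\le1/5$ for $i\le I$. We claim that, up to time $I$, all outputs lie within $1/4$ of $w^\circ$ and

$$
h_i=\hat h_i=\Gamma(\zeta_{i-4}).
$$

Assume this up to time $i+3$. Then the cutoffs have had no effect. By (10), $T_j(x_{0,i})=T_j(h_{i-1})=\zeta_{j,i-5}$, so the bracket in (14) equals $2\zeta_{j,i-1}+\alpha_j(z_{j,i})$. Equations (11) and (13) now give $\hat h_{i+4}=\Gamma(\zeta_i)$. The gradient of the hub vanishes there by (10), so $h_{i+4}=\hat h_{i+4}$.

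The hub therefore stays within $1/100$ of $w^\circ$. The signals $x_{j,i}$ and all delayed copies stay within $0.21$, the multipliers add $O(\mu^2)$, and the collector takes convex combinations. This completes the induction. The centroid is a convex combination of outputs, so (15) applies to it.

Finally, cover $\mathcal U$ by $O(\varepsilon^{-2rM})$ balls of radius $\varepsilon^2$ with centers $U^\circ\in\mathcal U$. Build one trap for each, with the points $w^\circ$ spaced three apart on a ray from the origin, and add the costs. Their supports are disjoint, so all bounds persist. For small $\mu$, we have $\|w^\star\|\le\mu^{-13rM}$. ∎

## Appendix F: Proof of Theorem 4

Let $\mathcal T(w)=w-\mu\nabla J(w)$. A turn maps $w$ to $\mathcal T^m(\mathcal T(w)+\xi u_1)$, with $\xi$ uniform on $[-\mu\sigma,\mu\sigma]$. Since $(1-\mu P)^m\ge1/2$, the map $\mathcal T^m$ shrinks distances by at most a factor of two.

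The preimage $X$ under $\mathcal T^m$ of the cells in Lemma 2 is therefore covered by at most $e^{P^2}\eta^{1-M}$ balls of radius $2\eta$. Let $\Omega$ be the union of the concentric balls of radius $3\eta$. Its volume is at most $6^Me^{P^2}\eta$.

Except with probability at most $1/(2P)$, we have $\|u_1\|\ge1/(2P)$. Suppose then that a turn from some state ends in a stuck state with probability at least $2\gamma$. Some unit segment parallel to $u_1$ must meet $X$ in a set of length at least $4\gamma\mu\sigma\|u_1\|\ge e^{-2P}$. Hence $(1_\Omega)^*_\eta(u_1/\|u_1\|)\ge e^{-2P}$. By (5) and Chebyshev's inequality, such directions have probability at most

$$
\big(6C_Me^{2P}\big)^Me^{P^2}\eta^{1/2}\le e^{5P^2}\eta^{1/2}\le\frac1{2P}.
$$

This proves the conclusion of Theorem 1. Appendix D then applies unchanged. ∎
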